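# The computational complexity of individual confidence intervals for stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The solution to a stochastic variational inequality (SVI) over a polyhedron is a piecewise smooth function of its data, often with exponentially many pieces. This paper asks whether a confidence interval for one component can be uniformly valid, nearly as short as possible, and efficiently computable. We consider strongly monotone affine SVIs in $n$ variables, with additive Gaussian noise of unknown mean and known, possibly singular, covariance. Up to an arbitrarily small slack in level and length, intervals as short as the best fixed-length interval can be computed in polynomial space. They can be computed in randomized polynomial time if and only if BPP = PSPACE. The loss from requiring polynomial time has the largest possible exponent. With $N$ samples and in units of $N^{-1/2}$, the sample average approximation always has error $O(\sqrt n)$. Unless BPP = PSPACE, no polynomial-time estimator attains error $n^{1/2-\varepsilon}$ on all problems that admit an interval of half-length one. This holds even for quadratic programs over the nonnegative orthant whose Hessians are arbitrarily close to the identity.

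**Mathematics Subject Classification** 90C33 · 90C15 · 62F25 · 62C20 · 68Q17

## 1 Introduction

Optimality conditions for constrained stochastic programs, and equilibrium conditions for many games with uncertain payoffs, take the form
$$0\in E[F(x,\xi)]+\mathbf N_S(x). \tag{1}$$
Here $S\subset\mathbb R^n$ is a polyhedron, $\mathbf N_S(x)$ is its normal cone at $x$, and $\xi$ is a random vector. Problem (1) is a stochastic variational inequality (SVI), and we call its solution $x_0$ the true solution. Replacing the expectation by an average over $N$ observations gives the sample average approximation (SAA).

This paper concerns confidence intervals for a single component of $x_0$. We call an interval *honest* if it has the stated coverage under every distribution in the model. The question is how much computation is needed to make an honest interval short.

### 1.1 Motivation and related work

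Confidence regions and intervals for (1) that do not require strict complementarity were developed in [23–25]. Lamm and Lu [22] compute individual intervals by conditioning on an estimated cone. Their guarantee is asymptotic for each fixed distribution, and in their example coverage suffers when the SAA solution falls in the wrong cell. They allow the user to guard against misestimation of the cone by including more cones, and point out that including all candidates may be intractable. This leaves a basic question. Is the conflict between reliability and computation a feature of conditioning, or does every method face it?

Related inference problems with inequality constraints are treated in [13,15,21]. For a linear functional of a Gaussian mean in a convex set, convex optimization gives nearly optimal intervals [8]. Extensions to unions of convex sets and to piecewise functionals appear in [5,20]. The method of Juditsky and Nemirovski [20] is the closest positive result, but it enumerates the pieces, of which an SVI can have $2^n$. Numerical searches for least favorable priors [10] face a similar growth in size. It is also known that nonsmooth functionals can be statistically hard to estimate [6]. Our concern is with problems that are statistically easy.

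Most evidence for gaps between statistical and computational accuracy rests on average-case conjectures or on restricted classes of algorithms [4,28]. This includes the statistical query lower bounds for confidence sets in [7]. The closest negative result that we know is due to Zhang, Wainwright and Jordan [31]. They derive a gap in sparse regression from a worst-case assumption, for estimators that are required to be sparse. PSPACE-hardness also occurs in multistage stochastic programming [9], where the optimization problem itself is hard.

### 1.2 Contributions

We study strongly monotone affine SVIs with additive Gaussian noise, in which only the mean of the noise is unknown. The mean is unrestricted, and lengths are measured in units of $N^{-1/2}$. An honest interval of half-length $O(\sqrt n)$ is then always available from one SAA solution. We prove three results.

- Theorem 1 shows that it is PSPACE-hard, under randomized reductions, to tell whether the shortest honest half-length is at most $1$ or at least $n^{1/2-\varepsilon}$.
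- Theorem 2 gives a polynomial-space method whose honest intervals are as short as the best fixed-length interval, up to an arbitrarily small slack in level and length.
- Theorem 3 is the main result. Such intervals can be computed in polynomial time if and only if BPP = PSPACE. The same equivalence holds for a far weaker task: producing a point estimate with error $n^{1/2-\varepsilon}$, on just those problems where error $1$ is attainable.

Thus, unless BPP = PSPACE, the exponent $1/2$ of the elementary interval is the best that any efficient method can guarantee, even on problems with dimension-free intervals. No restriction is placed on the form of the estimator. The complexity assumption cannot be weakened, because it is also necessary.

The lower bounds hold for quadratic programs over $\mathbb R^n_+$ with Hessian arbitrarily close to the identity, whose SAA problems are easy to solve. They are worst-case statements. The hard problems have singular noise covariance, as does the example in [22], and their constant terms depend on $N$.

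The central difficulty in the proofs is that the mean is unrestricted. We encode transcripts of an interactive proof in the mean, but a short interval must also work at every mean that encodes nothing. We therefore arrange that the data reveal, with high accuracy, whether the mean is a valid encoding, while revealing very little about what is encoded.

Section 2 states the model and two results from complexity theory. Section 3 constructs the hard problems. Section 4 treats the computation of intervals.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $t_+=\max(t,0)$ componentwise, and $\Phi$ for the standard normal distribution function. Total variation distance is denoted by TV. We will use the inequality
$$\mathrm{TV}\big(\mathcal N(\theta,I),\mathcal N(\theta',I)\big)\le\tfrac12\|\theta-\theta'\|. \tag{2}$$
Rational numbers $0<\beta<\alpha<1/2$ and $\varepsilon,\eta\in(0,1/2)$ are fixed throughout, and implicit constants may depend on them.

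**Assumption 1** (a) $S$ is a nonempty polyhedron and $F(x,\xi)=Mx-B\xi-c$. Here $x^TMx\ge\|x\|^2/2$ for all $x$, and $B$ is an $n\times d$ matrix with $d\le n$ and $\|B\|\le1$.

(b) $\xi\sim\mathcal N(\mu,I_d)$. The mean $\mu\in\mathbb R^d$ is unknown, and $S,M,B,c$ are known.

The problems in our lower bounds also satisfy the following condition.

**Assumption 2** $S=\mathbb R^n_+$, the matrix $M$ is symmetric, and $\|M-I\|\le\eta$.

The sample mean is sufficient for $\mu$. After multiplying it, together with $\mu,x,S$ and $c$, by $\sqrt N$, we have a problem of the same form with one observation
$$Y\sim\mathcal N(\theta,I_d),\qquad\theta\in\mathbb R^d .$$
An *instance* consists of the rescaled data $(S,M,B,c)$, given by rational numbers. Every instance can be obtained in this way for every $N$.

Let $g(\theta)$ be the first component of the solution to $0\in Mx-B\theta-c+\mathbf N_S(x)$. The shortest honest half-length at level $1-\alpha$ is
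$$r_\alpha=\inf\Big\{r:\ \text{some estimator }T\text{ satisfies }\Pr\nolimits_\theta\big(|T-g(\theta)|\le r\big)\ge1-\alpha\text{ for all }\theta\in\mathbb R^d\Big\}.$$
In this definition $T$ may be randomized, and there is no limit on its complexity.

Strong monotonicity makes $g$ Lipschitz with constant $2$. Since $g(Y)$ is the SAA estimate, the interval
$$g(Y)\pm2\sqrt{\chi^2_d(\alpha)} \tag{3}$$
is honest, where $\chi_d^2(\alpha)$ is the upper $\alpha$ quantile of the $\chi^2_d$ distribution. Its half-length is $O(\sqrt n)$.

An algorithm receives the instance and the vector $Y$ truncated to polynomially many binary places. Polynomial-time algorithms may be randomized. Truncated normal variables can be sampled with exponentially small error in TV. All our probability bounds have room for this error, and we do not mention it again. BPP is the class of languages decidable in randomized polynomial time with bounded error. PSPACE is the class decidable in polynomial space. It contains NP and BPP and is closed under complementation.

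We use two known results. Bits are identified with signs, so that addition modulo two becomes multiplication.

**Fact 1** (interactive proofs [26,27]) *For each $L\in\mathrm{PSPACE}$ there are a polynomial $q=q(|\varphi|)$ and a polynomial-time rule that, given a string $\varphi$, accepts or rejects transcripts $\tau=(v_1,z_1,\dots,v_q,z_q)\in\{\pm1\}^{2q}$, with the following property. Suppose that a prover chooses each $v_i$ after seeing the earlier entries, and that each $z_i$ is a fresh fair sign. The largest achievable acceptance probability is $1$ if $\varphi\in L$, and is at most $1/2$ if $\varphi\notin L$.*

This is the public-coin protocol with perfect completeness, with dummy moves inserted so that single bits alternate.

In a protocol among several parties, the *view* of a party consists of its input, its random bits and the messages it receives.

**Fact 2** (private computation [3]) *Let the inputs of a Boolean circuit be divided among $2t+1$ parties. There is a protocol in which every party outputs the value of the circuit, for every choice of the random bits. For any set of at most $t$ parties, a simulator that is given only their inputs and the output generates their views with the correct joint distribution. The protocol and the simulator can be constructed and run in time polynomial in $t$ and the size of the circuit.*

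## 3 Hardness of approximating the shortest interval length

Sections 3.1 and 3.2 turn a system of Boolean constraints into a quadratic program. Section 3.3 builds a small system containing a sign that can be recovered from the data exactly when $\varphi\notin L$. Section 3.4 joins many copies of this system to obtain a gap of order $n^{1/2-\varepsilon}$.

### 3.1 Representation of functions by quadratic programs

A *module* is a map
$$f(z)=Cv+e',\qquad v=(Wv+Az+e)_+ ,$$
with rational data, where $W$ is strictly lower triangular and $\|W\|\le\eta/8$. The components of $v$ are its *units*, and their number is its *size*. A *bound* for the module is an integer $\omega\ge1$ with $\|A\|,\|C\|\le\omega$.

Placing modules side by side adds their sizes and keeps the largest bound. Affine maps can be absorbed into $A$ or $C$ at the price of their norms. The identity $z=z_+-(-z)_+$ is a module with bound $2$, and we use it to carry values forward. A *chain* is a composition of modules. Its size is the sum of their sizes. If their bounds are $\omega_1,\dots,\omega_D$, its *cost* is $\prod_k(8\omega_k^2/\eta)$.

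Quadratic programs are known to represent piecewise linear network layers [2]. The next lemma does this for a whole chain, with control of the Hessian.

**Lemma 1** *Let $f:\mathbb R^d\to\mathbb R$ be a chain of size $m\ge d$ whose last module has one unit and outputs that unit. For each rational $\lambda$ with $0<\lambda\le1/\mathrm{cost}$, one can construct in polynomial time an instance that satisfies Assumptions 1 and 2, with $n=2m$ and $g=\lambda f$.*

*Proof* Multiply the units of module $k$ by $\lambda_k$, where $\lambda_0=\omega_0=1$ and $\lambda_k/\lambda_{k-1}=\eta/(8\omega_k\omega_{k-1})$. Then $\lambda_D\ge1/\mathrm{cost}$, and we decrease $\lambda_D$ to $\lambda$. The vector $p$ of all rescaled units is the unique solution to
$$p=(W'p+B'\theta+c')_+ .$$
The diagonal blocks of $W'$, its subdiagonal blocks, and $B'$ all have norm at most $\eta/8$. Its other blocks vanish, so $\|W'\|\le\eta/4$.

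For $x=(x^+,x^-)\in\mathbb R_+^{2m}$ define
$$\Psi(x)=\tfrac12\|x^+-x^--W'x^+-B'\theta-c'\|^2+\langle x^+,x^-\rangle .$$
This function is nonnegative on the orthant. It vanishes at $x^+=p$, $x^-=(-W'p-B'\theta-c')_+$, so that point is a minimizer.

With $K=[\,I-W',\ -I\,]$ we have $\nabla\Psi(x)=Mx-K^TB'\theta-K^Tc'$, where
$$M=K^TK+\begin{bmatrix}0&I\\ I&0\end{bmatrix}.$$
If $W'=0$ then $M=I$. In general $\|M-I\|\le2\sqrt2\|W'\|+\|W'\|^2\le\eta$, and $\|K^TB'\|\le1$. Hence $\Psi$ is strongly convex and its optimality condition is the required instance. We list the output unit first. □

For a large integer $R$, put $j=\lceil\sqrt{\log_2R}\,\rceil$ and $J=2^j$. Then $J^{-j}\le1/R$ and $J^{O(\log\log R)}=R^{o(1)}$. The next lemma adapts the sawtooth approximation of the square in [30]. It also treats the function
$$\sigma(t)=2\Phi(t/3)-1 .$$

**Lemma 2** *For large $R$ the following can be constructed in time polynomial in $R$.*

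*(a) A module of size and bound $J^{O(1)}$ that computes the product of two numbers in $[-2,2]$ with error $O(R^{-4})$.*

*(b) A chain of $O(\log\log R)$ modules, each of size and bound $J^{O(1)}$, that computes $\sigma$ on all of $\mathbb R$ with error at most $1/R$.*

*Proof* (a) Let $\psi(t)=t(1-t)$ on $[0,1]$, and let $\psi_J$ be its linear interpolant at the points $i/J$. Let $h$ be linear between these points, with $h(i/J)=i\bmod2$. Then $\psi=\psi_J+J^{-2}\psi\circ h$. Writing $h^k$ for the $k$th iterate, we get
$$\Big|\psi-\sum_{k<2j}J^{-2k}\psi_J\circ h^k\Big|\le J^{-4j}\le R^{-4}.$$

Take $(h^k(t)-i/J)_+$, $0\le i<J$, as the units of layer $k$. Both $h^{k+1}(t)$ and $\psi_J(h^k(t))$ are linear combinations of these units, with coefficients at most $2J$ and $1$ in absolute value, respectively. The matrix from one layer to the next therefore has norm at most $2J^2$. Multiplying layer $k$ by $(\eta/(16J^2))^k$ makes $\|W\|\le\eta/8$. The output coefficients are then at most $(16/\eta)^{2j}=J^{O(1)}$. An affine change of variable gives the square on $[-4,4]$, and $xy=((x+y)^2-(x-y)^2)/4$ gives the product.

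(b) The function $\sigma$ is entire and bounded on the strip $|\operatorname{Im}z|\le1$. Its Taylor coefficients at real points are therefore uniformly bounded. For $-J^2\le i<J^2$ let
$$y_i=(t-i/J)_+-(t-(i+1)/J)_+\in[0,1/J].$$
For every real $t$,
$$\sigma(t)=\sigma(-J)+\sum_i\big[\sigma(i/J+y_i)-\sigma(i/J)\big]+O(e^{-J^2/18}).$$
Replace each bracket by its Taylor polynomial of degree $4j$, with coefficients rounded to precision $R^{-4}$. Compute the powers of $y_i$ by binary trees of the modules in (a). The trees have $O(\log\log R)$ levels, and each level at most triples the error and adds $O(R^{-4})$. The total error is $J^{O(1)}R^{-4}\le1/R$. □

### 3.2 Encoding of constraint systems

An *$(R,s)$-system* consists of the following data:

- variables $w_1,\dots,w_d\in\{\pm1\}$, where $d\le sR$, with rational *amplitudes* $a_i\in[2/s,1]$;
- at most $sR$ Boolean constraints, each on at most four variables, with each variable in at most $s$ constraints;
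- $R$ disjoint nonempty sets of at most $s$ variables, called *rows*.

The *parity* of a row is the product of its variables. A *positive solution* satisfies all constraints and has all parities equal to $+1$. A *negative solution* satisfies all constraints and has all parities equal to $-1$. An assignment $w$ is represented by the mean $\theta(w)=(a_iw_i)_i$.

For an arbitrary $\theta\in\mathbb R^d$, let $w(\theta)$ be its vector of signs, with $\operatorname{sign}0=1$. Call coordinate $i$ *bad* if $\big||\theta_i|-a_i\big|>1/s$. Call $\theta$ *nearly feasible* if the number of bad coordinates plus the number of constraints violated by $w(\theta)$ is at most $R/s$.

The system is *decodable* if there is a test $\hat b(Y)\in\{\pm1\}$, of any complexity, with the following property. For each nearly feasible $\theta$ there is a sign $b$ such that at least $0.9R$ parities of $w(\theta)$ equal $b$, and $\Pr_\theta(\hat b\ne b)\le\beta/2$.

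**Proposition 1** *There are constants $s_*$ and $C_*$ with the following property. Given an $(R,s)$-system with $s\ge s_*$ and with $R\ge s^{C_*}$ a power of four, one can construct in polynomial time an instance that satisfies Assumptions 1 and 2, with $n\ge R$, such that:*

*(a) $g(\theta(w))=0$ for every negative solution $w$, and $g(\theta(w))\ge3n^{1/2-\varepsilon}$ for every positive solution $w$;*

*(b) if the system is decodable, then $r_\beta\le1$.*

*Proof* We first define a penalty that measures infeasibility and can be estimated without bias. For each constraint $\mathcal C$, let $p_{\mathcal C}$ be the multilinear polynomial that equals $1$ on the violating sign patterns and $0$ on the others. Put $y_i=\sigma(\theta_i)/\sigma(a_i)$ and
$$V(\theta)=\frac1R\Big[\sum_i(y_i^2-1)^2+\sum_{\mathcal C}p_{\mathcal C}(y)^2\Big].$$
Then $V(\theta(w))=0$ whenever $w$ satisfies all constraints.

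Note that $|y_i^2-1|\ge|y_i-w_i(\theta)|$. Since $\sigma$ is increasing and $\sigma'$ is bounded below on $[0,2]$, a bad coordinate contributes $\Omega(s^{-2})$ to the bracket. If $w(\theta)$ violates $\mathcal C$, then either $p_{\mathcal C}(y)\ge1/2$, or one of its variables has $|y_i-w_i(\theta)|$ larger than a positive absolute constant. Each variable is charged in this way at most $s$ times. The number of bad coordinates and violated constraints is thus $O(s^2)RV(\theta)$. For large $s$ it follows that
$$V(\theta)\le s^{-4}\quad\Longrightarrow\quad\theta\text{ is nearly feasible}. \tag{4}$$

To estimate $V$, draw independent standard normal vectors $Z_1,\dots,Z_9$, with average $\bar Z$, and put $Y^{(k)}=Y+3(Z_k-\bar Z)$. These vectors are independent with law $\mathcal N(\theta,9I)$, so $E\operatorname{sign}Y_i^{(k)}=\sigma(\theta_i)$. Each summand of $RV$ is a polynomial of degree at most eight in at most four of the numbers $\sigma(\theta_i)$, with coefficients of size $s^{O(1)}$. In each monomial, replace the $k$th factor $\sigma(\theta_i)$ by $\operatorname{sign}Y_i^{(k)}$. This gives an unbiased estimator $\hat V$. There are at most $2sR$ summands. Each is bounded by $s^{O(1)}$ and is independent of all but $O(s)$ others. By Chebyshev's inequality,
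$$\Pr\nolimits_\theta\big(|\hat V-V(\theta)|>s^{O(1)}R^{-1/2}\big)\le\beta/2\qquad\text{for all }\theta. \tag{5}$$

We next define the target function. For a row $r$, let $\chi_r(\theta)$ be the linear interpolant of $k\mapsto(-1)^k$, evaluated at
$$\sum_{i\in r}\big[(-s\theta_i)_+-(-s\theta_i-1)_+\big].$$
Then $|\chi_r|\le1$. If the row has no bad coordinate, then $|\theta_i|\ge1/s$ on the row, and $\chi_r$ is its parity under $w(\theta)$. Let $\bar\chi$ be the average of the $\chi_r$, and set
$$G=\big[\min(1-s^4V,\ 2\bar\chi)\big]_+,\qquad \hat G=(1-s^4\hat V)_+\,\mathbf 1\{\hat b=1\}.$$

Suppose the system is decodable. If $\theta$ is nearly feasible, then $b\bar\chi\ge1-2(0.1+1/s)\ge1/2$, so $G=(1-s^4V)_+\mathbf 1\{b=1\}$. Otherwise (4) gives $G=(1-s^4V)_+=0$, and $|\hat G-G|\le s^4|\hat V-V|$ whatever the value of $\hat b$. In both cases (5) yields
$$\Pr\nolimits_\theta\big(|\hat G-G(\theta)|>s^{O(1)}R^{-1/2}\big)\le\beta. \tag{6}$$

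It remains to realize $G$. Apply Lemma 2(b) to all coordinates in parallel. Compute the monomials of $V$ with three levels of product modules, and round their coefficients. Each input is copied $O(s)$ times, so these levels have bounds $(sJ)^{O(1)}$. The resulting function $\tilde V$ is within $s^{O(1)}/R$ of $V$ everywhere. The functions $\chi_r$ are computed exactly by two modules with bound $s^{O(1)}$.

The affine forms $u=\sqrt R(1-s^4\tilde V)$ and $u'=2\sqrt R\,\bar\chi$ have $s^{O(1)}R$ coefficients, each of size $s^{O(1)}R^{-1/2}$. Their linear parts thus have norm $s^{O(1)}$. Two further modules compute $(u-(u-u')_+)_+$, which we denote by $\sqrt R\,\tilde G$. We have $|\tilde G-G|\le s^{O(1)}/R$ everywhere. The chain has size between $d$ and $s^{O(1)}R^{1+o(1)}$. Only $O(1)$ of its modules have bounds that depend on $s$, so its cost is $s^{O(1)}R^{o(1)}$.

Apply Lemma 1 with $\lambda=s^{-C}/\mathrm{cost}$, so that $g=\lambda\sqrt R\,\tilde G$. If the constant $C$ is large, (6) shows that $\lambda\sqrt R\,\hat G$ is within $1$ of $g(\theta)$ with probability at least $1-\beta$. This proves (b).

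At a negative solution $\bar\chi=-1$, so $g=0$. At a positive solution $G=1$, so $g\ge\lambda\sqrt R/2\ge s^{-O(1)}R^{1/2-o(1)}$. Since $n\le s^{O(1)}R^{1+o(1)}$, part (a) follows when $C_*$ and $s_*$ are large. □

### 3.3 Hiding a sign in an interactive proof

We first make Gaussian noise behave like a channel that reveals an entire word with small probability and otherwise erases it. The construction combines coset coding [29] with the leftover hash argument [16]. The use of a decoding threshold to erase whole words appears, for discrete channels, in [14].

For binary matrices $H_0,H_1$ with $\ell$ columns, define the set of *encodings* of a word $x$ by
$$U_x=\{u\in\mathbb F_2^\ell:H_0u=0,\ H_1u=x\}.$$
An encoding $u$ is observed as $Y\sim\mathcal N((-1)^u,I_\ell)$. Let $Q_x$ be the law of $Y$ when $u$ is uniform on $U_x$.

**Lemma 3** *Let $k\ge1$ and $1/\delta\ge20$ be integers. In time polynomial in $k/\delta$ one can sample $H_0,H_1$ so that, with probability at least $0.99$, the following hold.*

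*(a) There are a map $\mathrm{Dec}:\mathbb R^\ell\to\mathbb F_2^k\cup\{\bot\}$ and a number $p_0\ge\delta$ such that, for all $x\in\mathbb F_2^k$ and $u\in U_x$,*
$$\Pr(\mathrm{Dec}(Y)=x)=p_0,\qquad\Pr(\mathrm{Dec}(Y)\notin\{x,\bot\})\le\delta^2 .$$

*(b) Every $U_x$ is nonempty, and there is a law $Q$ with $\mathrm{TV}(Q_x,Q)\le5\delta$ for all $x$.*

*Proof* Let $U$ be uniform on $\mathbb F_2^\ell$, let $Y$ be its observation, let $Q$ be the law of $Y$, and let $p(u|y)$ be the posterior probability. Given any value of $U$, the variable $X=-\log_2p(U|Y)$ is a sum of $\ell$ independent copies of $\log_2(1+e^{-2(1+Z)})$, where $Z$ is standard normal. Denote the mean and variance of one copy by $h>0$ and $v>0$.

Put $\kappa=\lceil\log_2(1000/\delta^2)\rceil$ and $\ell=C((k+\kappa)/\delta)^2$, with $C$ a large integer. By numerical integration, find an integer $t$ within $1$ of $\ell h+\sqrt{\ell v}\,\Phi^{-1}(3\delta)$. Then $t\ge1$, and the Berry–Esseen theorem gives
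$$\Pr(X\le t-\kappa)\ge2\delta,\qquad\Pr(X\le t+k+2\kappa)\le4\delta. \tag{7}$$
Choose $H_0$ and $H_1$ uniformly at random, with $t$ and $k$ rows respectively.

(a) The list $\mathcal L(y)=\{u:p(u|y)\ge2^{\kappa-t}\}$ has at most $2^{t-\kappa}$ elements. Let $\mathrm{Dec}(y)=H_1u$ if $\mathcal L(y)\cap\ker H_0=\{u\}$, and let $\mathrm{Dec}(y)=\bot$ otherwise. Flipping the signs of $y$ on the support of $u$ translates the list by $u$. The two probabilities in (a) are therefore the same for all $u\in\ker H_0$, and we may take $u=0$.

The probability that $\mathcal L(Y)\cap\ker H_0$ contains a nonzero vector has mean at most $2^{-\kappa}$ over $H_0$. By Markov's inequality it is at most $\delta^2$ for a fraction $0.999$ of the matrices. Since $0\in\mathcal L(Y)$ with probability at least $2\delta$, part (a) follows.

(b) Let $H=(H_0,H_1)$. Write $p(\cdot|y)=p'+p''$, where $p'$ keeps the atoms of mass at most $2^{-(t+k+2\kappa)}$, and let $|p'|$ be the total mass of $p'$. Two distinct vectors have the same image under $H$ with probability $2^{-(t+k)}$. Hence
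$$E_H\sum_z\big(p'(H^{-1}z)-2^{-(t+k)}|p'|\big)^2\le\sum_up'(u)^2\le2^{-(t+k+2\kappa)}.$$
By the Cauchy–Schwarz inequality, the corresponding sum of absolute values has mean at most $2^{-\kappa}$. By (7), the mass of $p''$ has mean at most $4\delta$ over $y$. Average over $y$ and apply Markov's inequality to the contribution of $p'$. For a fraction $0.999$ of the matrices $H$,
$$\mathrm{TV}\big(\mathrm{law}(HU,Y),\ \mathrm{uniform}\otimes Q\big)\le5\delta .$$

Since $5\delta<1/2$, the map $H$ is onto. The left side is then the average over $z$ of $\mathrm{TV}(\mathrm{law}(Y\mid HU=z),Q)$. Sign flips preserve $Q$ and permute these conditional laws transitively. All terms in the average are therefore equal, which proves (b). □

A *gadget* is a set of sign variables with amplitudes in $(0,1]$, together with constraints on at most three variables each and a distinguished variable $b$. The next lemma gives a Gaussian analogue of an instance-dependent commitment [19]. Expressing an interactive proof through equalities between marginal distributions is also the idea behind hardness results for no-signaling games [18].

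**Lemma 4** *Let $L\in\mathrm{PSPACE}$. Given $\varphi$ and a positive integer $1/\zeta$, one can sample a gadget in time polynomial in $|\varphi|/\zeta$, with polynomially bounded reciprocal amplitudes, such that the following hold with probability at least $0.99$.*

*(a) If $\varphi\notin L$, there is a test that recovers $b$ from $\mathcal N(\theta(w),I)$ with error probability at most $\zeta$, for every satisfying assignment $w$.*

*(b) If $\varphi\in L$, there are priors $\nu_+$ and $\nu_-$ on the satisfying assignments with $b=1$ and $b=-1$ respectively, whose data laws are within $\zeta$ in TV.*

*Proof* Use Fact 1. For a transcript $\tau$, a sign $b$ and $1\le i\le q$, define the word
$$x_i(\tau,b)=(i;\ v_1,z_1,\dots,v_{i-1},z_{i-1},v_i,\ bz_i).$$
Write these words as binary strings of a common length $k=O(q)$. Put $\delta=\zeta^2/(6400q^3)$ and $T=32q/(\delta\zeta)$, and sample matrices as in Lemma 3. We assume that they have the properties stated there.

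The *visible* variables have amplitude one and form vectors $u_{t,i}\in\mathbb F_2^\ell$ for $t\le T$ and $i\le q$. The *hidden* variables are $b$, transcripts $\tau_1,\dots,\tau_T$, and the gate values of a circuit with fan-in two. The circuit checks that every $\tau_t$ is accepted and that every $u_{t,i}$ encodes $x_i(\tau_t,b)$. The constraints say that all gates are evaluated correctly and that the circuit accepts. If there are $D$ hidden variables, each has amplitude $\zeta/(4D)$.

(a) For a partial transcript, let val be the largest acceptance probability that the prover can achieve from it. For a word $x=(i;v_1,z_1,\dots,v_i,z)$, define the score
$$\mathrm{sc}(x)=\mathrm{val}(v_1,z_1,\dots,v_i,z)-\mathrm{val}(v_1,z_1,\dots,v_i).$$
Give the score zero to all other strings and to $\bot$. Then $|\mathrm{sc}|\le1$. The second term is the average of the first over $z$, so the score is odd in $z$. A move of the prover never increases val. Every accepted transcript therefore satisfies
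$$b\sum_i\mathrm{sc}(x_i(\tau,b))=\sum_i\mathrm{sc}(x_i(\tau,1))\ge1-\mathrm{val}(\emptyset)\ge\tfrac12 .$$

Let $X_t=p_0^{-1}\sum_i\mathrm{sc}(\mathrm{Dec}(Y_{t,i}))$, where $Y_{t,i}$ is the observation of $u_{t,i}$. For any satisfying assignment these variables are independent, and Lemma 3(a) gives
$$b\,EX_t\ge\tfrac12-q\delta\ge\tfrac14,\qquad\operatorname{Var}X_t\le q(p_0+\delta^2)/p_0^2\le2q/\delta .$$
By Chebyshev's inequality, the sign of $\sum_tX_t$ differs from $b$ with probability at most $32q/(\delta T)=\zeta$.

(b) Generate the transcripts independently, using a prover who always wins. Choose the encodings independently and uniformly, and fill in the gate values. This defines $\nu_b$. Since $z_i$ is a fair sign independent of the earlier entries, the law of each single word $x_i(\tau,b)$ does not depend on $b$.

Write $Q_x=Q+\Delta_x$, where $\|\Delta_x\|_1\le10\delta$. For each $t$ the visible data have the law
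$$E_\tau\bigotimes_{i=1}^q\big(Q+\Delta_{x_i(\tau,b)}\big).$$
Expand the product. The terms with at most one factor $\Delta$ do not depend on $b$. The other terms have total $L^1$ norm at most $(1+10\delta)^q-1-10q\delta\le(10q\delta)^2$. The two laws of all the visible data are thus within $T(10q\delta)^2=\zeta/2$ in TV. By (2), setting the hidden means to zero changes each full data law by at most $\zeta/8$. This proves (b). □

### 3.4 Replication of the hidden sign

Proposition 1 needs many rows with a common parity. Independent copies of a gadget with the same sign would reveal that sign, because their small leaks accumulate. We instead place the gadgets on the edges of a graph, so that the sign is revealed only if the leaks form a long path. This is the percolation bound familiar from group synchronization [1].

**Theorem 1** *Let $L\in\mathrm{PSPACE}$. There is a randomized polynomial-time algorithm that maps each string $\varphi$ to an instance satisfying Assumptions 1 and 2 such that, with probability at least $0.99$,*
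$$\varphi\notin L\ \Longrightarrow\ r_\beta\le1,\qquad\qquad\varphi\in L\ \Longrightarrow\ r_\alpha\ge n^{1/2-\varepsilon}.$$

*Proof* Let $m$ be the maximum of $|\varphi|$ and a large constant. Sample one gadget from Lemma 4 with $\zeta=1/(100m)$, and assume that it has the stated properties. Let $s$ be a sufficiently large fixed power of $m$, and let $R=2^\rho$ be the least power of four with $R\ge s^{C_*}$. Then $\rho=O(\log m)$, so we may assume that $\rho+2\le m$.

Consider the Cartesian product of the path $\{0,\dots,m\}$ and the hypercube $\{0,1\}^\rho$. Call the first coordinate of a vertex its *level*. Place a copy of the gadget on each edge $e$, with distinguished variable $b_e$. Add the following constraints:

- $b_e=1$ for each edge within level $0$ or within level $m$;
- for each hypercube edge $\{r,r'\}$ and each $1\le k\le m$, the product of the four variables $b_e$ around the square $\{k-1,k\}\times\{r,r'\}$ equals $1$.

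Row $r$ consists of the variables $b_e$ on the path $\{0,\dots,m\}\times\{r\}$. There are $O(m^2R)$ edges, so this is an $(R,s)$-system. We output the instance given by Proposition 1.

Suppose that $\varphi\notin L$, and let $\theta$ be nearly feasible. Each added constraint belongs to one hypercube edge $\{r,r'\}$. If all constraints belonging to that edge hold, multiplying them shows that rows $r$ and $r'$ have the same parity. Thus at most $R/s$ hypercube edges join rows of different parity. A set containing at most half the vertices of a hypercube has at least as many boundary edges as vertices. Hence all but $R/s$ rows have a common parity $b$.

For all but $R/s$ rows, the $m$ gadgets along the row have no bad coordinate and no violated constraint. If the gadget has $s_0$ variables, the mean of each such gadget is within $\sqrt{s_0}/s\le\zeta$ of the mean of a satisfying assignment. By (2) and Lemma 4(a), its test errs with probability at most $2\zeta$. The product of the $m$ tests therefore equals the parity of the row with probability at least $0.98$. Different rows use independent data. By Hoeffding's inequality, the majority vote over the rows equals $b$ with probability at least $1-\beta/2$. The system is decodable, and so $r_\beta\le1$.

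Now suppose that $\varphi\in L$. For $b=\pm1$, label the vertices of level $0$ by $1$, those of level $m$ by $b$, and all others by independent fair signs. Let $b_e$ be the product of the labels at the ends of $e$. Given these signs, draw the gadget assignments independently from $\nu_{b_e}$. This defines a prior $\Pi_+$ on positive solutions and a prior $\Pi_-$ on negative solutions.

By Lemma 4(b), the two data laws of a gadget can be written as $(1-\zeta)P_0+\zeta P_\pm$. We may therefore generate the data by declaring each edge *open* independently with probability $\zeta$, and using $P_0$ on all other edges.

Suppose that no open path joins level $0$ to level $m$. Reverse the labels on level $m$ and on all vertices joined to it by open paths. This is a bijection between the labelings for $b$ and for $-b$, and it preserves $b_e$ on every open edge. The conditional law of the data is then the same under both priors. An open path between the two end levels contains a self-avoiding open path of length $m$ that starts at level $0$. All degrees are at most $m$, so the two data laws satisfy
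$$\mathrm{TV}\le R(m\zeta)^m=R\,100^{-m}\le1/R. \tag{8}$$

If $r_\alpha<n^{1/2-\varepsilon}$, Proposition 1(a) would give a test between $\Pi_+$ and $\Pi_-$ with both error probabilities at most $\alpha$. This contradicts (8), since $2\alpha<1-1/R$. □

## 4 Computation of individual confidence intervals

Theorem 1 concerns the numerical value of the shortest length. An estimator might perform well without ever computing that value. In this section we determine the complexity of the inference itself.

### 4.1 A method that uses polynomial space

The method localizes the problem and then solves an exponentially large game by multiplicative weights [12]. The solution of such games in polynomial space goes back to [11].

**Theorem 2** *Fix $\gamma>0$. There is an algorithm that uses polynomial space and polynomially many random bits and has the following property. For every instance satisfying Assumption 1, it returns an interval of half-length at most $r_\beta+\gamma$ that contains $g(\theta)$ with probability at least $1-\alpha$, for every $\theta\in\mathbb R^d$.*

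*Proof* Fix a positive dyadic number $\delta\le\min(\gamma,\alpha-\beta)/10$. Let $D$ and $1/h$ be the least powers of two with $D\ge2d/\delta$ and $hd\le\delta$.

Partition $\mathbb R^d$ into half-open cubes of side $D$, shifted by a vector that is uniform on $\{0,\dots,D-1\}^d$. The points $Y$ and $\theta$ lie in different cubes with probability at most
$$\sum_iE(|Y_i-\theta_i|+1)/D\le\delta .$$
For each cube we construct a rule whose noncoverage probability is at most $\beta+7\delta$ for all $\theta$ in that cube. Using the rule of the cube that contains $Y$ then gives noncoverage at most $\beta+8\delta\le\alpha$.

Fix a cube, and let $\Theta$ be its intersection with $h\mathbb Z^d$. Record the cell of mesh $h$ that contains $Y$, merging into one symbol all cells at sup-distance more than $D$ from the cube. For $\theta$ in the cube, this symbol has probability at most $\delta$. For each $\theta\in\Theta$, approximate the law of the record within $\delta$ in TV by dyadic probabilities with polynomially many bits. Let $\tilde g(\theta)$ be $g(\theta)$ rounded to $h\mathbb Z$. It can be computed in polynomial space by enumerating active sets. The possible estimates are the multiples of $h$ between the extreme values of $\tilde g$.

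Let $e(r)$ be the minimax probability of an error larger than $r$ in this finite problem. Choosing a uniform point in the recorded cell reproduces $\mathcal N(\theta,I)$ within $3\delta$ in TV. Indeed, the dyadic approximation and the merged symbol each cost at most $\delta$, and averaging a univariate normal density over cells changes it by at most $h$ in $L^1$. Apply a nearly optimal estimator for the original problem to this point, then clip and round. This shows that
$$e(r)\le\beta+3\delta\qquad\text{for }r\ge r_\beta+3h. \tag{9}$$

For a given $r$, start with weights $w_1\equiv1$ on $\Theta$. Let $T_k$ be the Bayes rule for the weights $w_k$, with ties resolved by taking the smallest estimate. Let $L_k(\theta)$ be its error probability, and put $w_{k+1}=w_k(1+\delta L_k)$. The Bayes risk is at most $e(r)$, so
$$\sum_\theta w_{k+1}(\theta)\le(1+\delta e(r))\sum_\theta w_k(\theta).$$
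Also $\log(1+\delta L_k)\ge\delta L_k-\delta^2$. If $K$ is the least power of two with $K\ge\delta^{-2}\log|\Theta|$, it follows that
$$\max_{\theta\in\Theta}\frac1K\sum_{k=1}^KL_k(\theta)\le e(r)+2\delta. \tag{10}$$

Find the least nonnegative $r\in h\mathbb Z$ for which the left side of (10) is at most $\beta+5\delta$. By (9), $r\le r_\beta+4h$. Choose $k\le K$ uniformly, and return
$$T_k\pm\big(r+h+2hd\big).$$
Every point of the cube is within $h\sqrt d$ of $\Theta$. By (2), the dyadic approximation and the Lipschitz bound on $g$, the noncoverage probability on the cube is at most $\beta+7\delta$. The half-length is at most $r_\beta+7\delta$.

Finally, $K$ is polynomial, and all weights and risks are dyadic numbers with polynomially many bits. A value of $w_{k+1}$ is computed by looping over records, estimates and parameters, recomputing values of $w_k$ when they are needed. The recursion has depth $K$ and uses polynomial space at each level. □

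### 4.2 Methods that use polynomial time

Call an estimator $T$ *weakly accurate* if, for every instance with $n$ sufficiently large that satisfies Assumptions 1 and 2 and has $r_\beta\le1$,
$$\Pr\nolimits_\theta\big(|T-g(\theta)|\le n^{1/2-\varepsilon}\big)\ge1-\alpha\qquad\text{for all }\theta\in\mathbb R^d .$$
Such an estimator need not report its error, and it may behave arbitrarily on other instances.

On an instance from Proposition 1, define the *guess* of $T$ to be $+1$ if $T>\frac32n^{1/2-\varepsilon}$ and $-1$ otherwise. Suppose that $T$ is weakly accurate and the system is decodable. Then at every positive or negative solution, the guess gives the sign of that solution with probability at least $1-\alpha$.

A reduction cannot simply run $T$ on such data, since it may be unable to find a solution. The next lemma simulates the data without knowing one. It uses the method of Ishai, Kushilevitz, Ostrovsky and Sahai [17], in which a witness is replaced by the views of a private protocol.

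**Lemma 5** *Suppose that a weakly accurate polynomial-time estimator exists. Let $\mathcal A(b,y)$ be a Boolean circuit for which exactly one sign $b$ admits a string $y$ such that $\mathcal A(b,y)$ accepts. Then that sign can be found from $\mathcal A$ in polynomial time, with probability at least $0.99$.*

*Proof* Let $m$ be the maximum of the size of $\mathcal A$ and a large constant. Apply Fact 2 with $t=2m$ to the following computation. Each of $4m+1$ parties holds a sign vector $(b_i,y_i)$, and the parties evaluate $\mathcal A$ at the componentwise product of these vectors.

Form a block of variables that records the views of all parties. For each pair of parties, add the gate variables and constraints of a circuit that checks two things. Both parties must output acceptance, and the messages that each sends to the other, as determined by its view, must be the messages recorded in the other's view. Each gate value is a function of at most two views.

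If all constraints of the block hold, induction on the rounds shows that the views come from an execution of the protocol. Then $\prod_ib_i$ is the unique sign $b$ that has a witness.

Let $s_0$ be the number of variables in a block, and give them all the amplitude $a=1/(4s_0)$. Let $s$ be a sufficiently large fixed power of $m$, and let $R$ be the least power of four with $R\ge s^{C_*}$. Take $R$ disjoint blocks, with the variables $b_i$ of each block as a row. This $(R,s)$-system is decodable, using the constant test $\hat b=b$. The instance from Proposition 1 therefore has $r_\beta\le1$.

Consider the following prior. Fix a witness $y$ for $b$. In each block, independently, split $(b,y)$ into uniformly random factors and run the protocol. This gives solutions of sign $b$, so on the resulting data the guess of the estimator equals $b$ with probability at least $1-\alpha$.

We simulate these data without knowing $b$ or $y$. A variable with law $\mathcal N(aw_i,1)$ can be generated as follows. Draw its absolute value $A_i$, whose law does not depend on $w_i$. With probability $\tanh(aA_i)$, *query* $w_i$ and use it as the sign. Otherwise use a fair sign. The sign then equals $w_i$ with probability $(1+\tanh(aA_i))/2$, as required.

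The queries are independent of each other and of the assignment, and each has probability at most $aEA_i\le2a$. A block has more than $m$ queries with probability at most $(2as_0)^m=2^{-m}$. When it has at most $m$ queries, the answers depend on at most $2m$ views. The inputs of those parties are independent uniform strings, and the output is acceptance. Fact 2 therefore lets us sample the answers exactly.

The simulated data are within $R2^{-m}$ of the correct law in TV. For large $m$, the guess on these data is correct with probability bounded away from $1/2$ from above. Repetition and a majority vote complete the proof. □

**Theorem 3** *For any fixed rational $0<\beta<\alpha<1/2$, $\varepsilon,\eta\in(0,1/2)$ and $\gamma>0$, the following statements are equivalent.*

*(i) $\mathrm{BPP}=\mathrm{PSPACE}$.*

*(ii) There is a polynomial-time algorithm that returns an interval with the following property. For every instance satisfying Assumption 1 and every $\theta$, with probability at least $1-\alpha$ the interval contains $g(\theta)$ and has half-length at most $r_\beta+\gamma$.*

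*(iii) There is a weakly accurate polynomial-time estimator.*

*Proof* Assume (i), and apply Theorem 2 with $(\alpha+\beta)/2$ in place of $\alpha$. Given the instance, the truncated data and the random bits, each bit of the output is a PSPACE predicate. By (i), all the output bits can be computed in polynomial time with exponentially small error probability. This gives (ii).

If (ii) holds, the midpoint of the interval is weakly accurate, because $1+\gamma\le n^{1/2-\varepsilon}$ for large $n$. This gives (iii).

Assume (iii), and let $L\in\mathrm{PSPACE}$. We use the estimator twice. The first use produces short witnesses for membership in $L$, and the second decides whether such witnesses exist.

Given $\varphi$, sample the system and the instance in the proof of Theorem 1, with $m$ large enough for weak accuracy to apply. For a positive or negative solution $w$, let $\mathrm{err}(w)$ be the probability that the guess of the estimator on $\mathcal N(\theta(w),I)$ differs from the sign of $w$. With probability at least $0.99$ over the construction, the following hold.

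- If $\varphi\notin L$, the system is decodable. Hence $\mathrm{err}(w)\le\alpha$ for every positive or negative solution $w$.
- If $\varphi\in L$, then by (8) the mean of $\mathrm{err}(w)$ under $(\Pi_++\Pi_-)/2$ is at least $(1-1/R)/2$. Hence some positive or negative solution has an error probability at least this large.

Now draw $Cd$ independent random strings, where $C$ is a large constant and $d$ is the number of variables in the system. Each string is long enough to sample one observation and run the estimator on it. Use the same strings for every $w$, and let $\widehat{\mathrm{err}}(w)$ be the resulting error frequency. There are at most $2^d$ assignments. By Hoeffding's inequality, with probability at least $0.99$,
$$|\widehat{\mathrm{err}}(w)-\mathrm{err}(w)|\le\tfrac14\big(\tfrac12-\alpha\big)$$
for all positive and negative solutions at once.

With the random strings fixed, we can construct a circuit $\mathcal A_+$ of polynomial size that accepts $w$ exactly when $w$ is a positive or negative solution and $\widehat{\mathrm{err}}(w)>\frac12(\alpha+\frac12)$. Since $R$ is large, with probability at least $0.98$ this circuit is satisfiable if and only if $\varphi\in L$.

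The complement of $L$ is also in PSPACE. The same construction gives a circuit $\mathcal A_-$ that, with probability at least $0.98$, is satisfiable if and only if $\varphi\notin L$. Pad the inputs to a common length, and put $\mathcal A(b,y)=\mathcal A_b(y)$. With probability at least $0.96$, exactly one sign has a witness, and that sign tells whether $\varphi\in L$. Lemma 5 finds it in polynomial time. Thus $L\in\mathrm{BPP}$, which proves (i). □

The theorem also covers intervals whose length depends on the data, as it does for conditioning methods. Let $\mathrm{len}_\alpha$ be the infimum of $\sup_\theta E_\theta[\text{length}]$ over all honest intervals of level $1-\alpha$ for an instance.

**Corollary 1** *Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time algorithm produces, for every instance satisfying Assumptions 1 and 2, an honest interval of level $1-\alpha$ with*
$$\sup_\theta E_\theta[\text{length}]\le n^{1/2-\varepsilon}(1+\mathrm{len}_\alpha).$$
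*The interval (3) satisfies this bound with $O(n^{1/2})$ in place of $n^{1/2-\varepsilon}$.*

*Proof* If $r_\beta\le1$, then $\mathrm{len}_\alpha\le2$. By Markov's inequality, the length of the algorithm's interval then exceeds $n^{1/2-\varepsilon/2}$ with probability at most $3n^{-\varepsilon/2}$. Its midpoint is therefore weakly accurate with parameters $\varepsilon/2$ and any rational $\alpha'\in(\alpha,1/2)$, and Theorem 3 applies. The last statement holds because (3) has length $O(\sqrt n)$. □

These results do not conflict with the limit theorems of [22,23], which fix the distribution and let $N$ increase. They apply when coverage is required at a given $N$ for every mean, including means at which many constraints are nearly degenerate. In that setting, unless BPP = PSPACE, no efficient rule for choosing cones, and no other efficient method, gives nearly shortest intervals for all problems. Our construction does not settle the special case of a well-conditioned nonsingular noise covariance.
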